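# ONLINE NEWTON LEARNING WITH OPTIMAL PREDICTION ERROR ON EVERY SET OF ROUNDS UNDER NON-I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether the individual predictions of an online learner can converge when the regressors come from arbitrary feedback and satisfy no excitation condition. Logarithmic regret does not settle this, since it permits infinitely many large errors. We show that such errors are unavoidable for every predictor computed from the likelihood function, already in two-dimensional Gaussian regression. This includes least squares, maximum likelihood and Bayesian prediction with any prior. We then construct an online Newton method for multi-output nonlinear models that avoids them. With $p$ parameters and noise level $\sigma^2$, its total error on any $j$ rounds, selected in hindsight from the infinite trajectory, is almost surely at most $(\sigma^2p/2+o(1))\log j$. The constant is optimal even for the first $j$ rounds. Finally, we prove a nonasymptotic version for general likelihood models, with no convexity, curvature or identifiability assumption.

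## 1 INTRODUCTION

A predictor inside a feedback loop helps to generate its own future data. Its regressors may be dependent and nonstationary, and some directions may be visited very rarely. Parameter estimation then needs an information-growth condition such as that of Lai and Wei (1982). Prediction is commonly said to need none.

The evidence for this view consists of cumulative bounds. Newton-type methods have logarithmic regret for exp-concave losses (Hazan et al., 2007; Wang et al., 2025). Bayesian mixtures achieve this for logistic models without curvature constants (Foster et al., 2018; Di Gennaro et al., 2026). Our starting point is Anonymous (2027), who prove an $O(\log n)$ bound for multi-output nonlinear regression and conclude that prediction is consistent without excitation. All these bounds allow a fixed error to recur forever, for example at every visit to a rare operating condition.

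Convergence of individual forecasts is better understood for countable model classes, where Bayesian errors are summable (Solomonoff, 1978). For continuous classes, the usual entropy argument gives convergence only along a set of times of density one (Lehrer and Smorodinsky, 1996). Noguchi (2015) characterizes the families that admit convergent forecasts, without rates. Regret bounds on subsequences require selection rules given to the learner in advance (Freund et al., 1997; Blum and Mansour, 2007).

The closest quantitative results discard data of small leverage (Strehl and Littman, 2007; Cesa-Bianchi et al., 2009). Using a hierarchy of leverage thresholds, He et al. (2021) bound the number of $\epsilon$-suboptimal actions in a linear bandit by $\tilde O(d^2/\epsilon^2)$, for all $\epsilon$ and over an infinite horizon. Multiscale potentials also give horizon-free bounds in contextual search (Liu et al., 2021). These works address different tasks and do not give the sharp prediction bound below.

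We ask how large the error can be on the worst $j$ rounds of an infinite run. Our contributions are as follows:

- We develop an online Newton method for which the worst $j$ rounds obey the same bound, including the constant, as the first $j$ rounds of an optimal predictor. In particular, its individual errors tend to zero. A single reweighted recursion, with the cost of the method of Anonymous (2027), comes close to this rate.
- We show that metric entropy bounds for cumulative risk (Yang and Barron, 1999) extend, up to lower-order or logarithmic terms, to sets of rounds selected in hindsight. This needs no curvature condition.
- We prove that no function of the likelihood has individually convergent predictions under all feedback laws. The algorithm of Anonymous (2027) also fails, for every tuning.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. All proofs are in the appendices, and no experiments are reported.

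## 2 PROBLEM SETUP

### 2.1 MODELS AND ASSUMPTIONS

Consider

$$y_{k+1}=f(x_k)+e_{k+1},\qquad x_k=\Theta^{*\top}\phi_k,\qquad k\ge0, \tag{1}$$

where $\Theta^*\in\mathbb R^{d\times m}$ is unknown and $f:\mathbb R^m\to\mathbb R^m$ is known. Put $p=dm$. The $\sigma$-field $\mathcal F_k$ contains $\phi_0,y_1,\dots,y_k,\phi_k$ and may contain more. The learner does not know how the regressors are generated.

Given a loss $\mathcal L\ge0$, a prediction $\hat y_{k+1}$ has error $J_k=\mathcal L(f(x_k),\hat y_{k+1})$. Define the cumulative error and the *worst-set error* by

$$R_n=\sum_{k<n}J_k,\qquad R_j^\star=\sup_{A\subset\{0,1,\dots\},\ |A|\le j}\ \sum_{k\in A}J_k. \tag{2}$$

The set $A$ may depend on $\Theta^*$ and on the whole trajectory. We have $R_n\le R_n^\star$, and the $j$-th largest error is at most $R_j^\star/j$. Hence $R_j^\star=o(j)$ implies $J_k\to0$.

We write $\|\cdot\|$ for Euclidean and spectral norms, and $C$ for deterministic constants that may change between lines.

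**Assumption 1** *We have $\|\phi_k\|\le1$ and $\|\Theta^*\|_F\le L$, with $L$ known. Thus $x_k\in\mathcal X=\{x:\|x\|\le L\}$.*

**Assumption 2** *For a known $s$ and all $u$, $\mathbb E[\exp(u^\top e_{k+1})\mid\mathcal F_k]\le\exp(s^2\|u\|^2/2)$.*

**Assumption 3** *The map $f$ is twice continuously differentiable. For some $m_f>0$, its Jacobian satisfies $u^\top\nabla f(x)u\ge m_f\|u\|^2$ on $\mathcal X$.*

**Assumption 4** *The loss is bounded on $f(\mathcal X)^2$. For a continuous positive definite matrix function $W$, uniformly on $\mathcal X^2$,*

$$\mathcal L(f(x),f(x'))=\tfrac12(x-x')^\top W(x)(x-x')+o(\|x-x'\|^2).$$

The *noise level* is any constant $\sigma^2$ such that, for all $k$,

$$\operatorname{Cov}\big(W(x_k)^{1/2}\nabla f(x_k)^{-1}e_{k+1}\mid\mathcal F_k\big)\preceq\sigma^2I_m. \tag{3}$$

Theorem 3 uses the following condition in place of Assumptions 1–4.

**Assumption 5** *The parameter $\vartheta^*$ lies in a metric space with metric $\varrho$, diameter $\Delta$ and finite covering numbers $\mathcal N(\epsilon)$. At time $k$ the learner is given positive $\mathcal F_k$-measurable densities $g_{k,\vartheta}$, and $y_{k+1}$ has conditional density $g_{k,\vartheta^*}$. Moreover,*

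$$\log\int g_{k,\vartheta}^2/g_{k,\vartheta'}\le\varrho(\vartheta,\vartheta')^2. \tag{4}$$

### 2.2 EXAMPLES

The three models of Anonymous (2027) are covered. Appendix B verifies the assumptions.

**Example 1 (Linear regression).** Here $f(x)=x$, the noise is $N(0,\sigma^2I_m)$, and $\mathcal L(a,b)=\frac12\|a-b\|^2$.

**Example 2 (Saturated observations).** Standard Gaussian noise is added to $x_k$, and each coordinate is clipped to a bounded interval. The function $f$ is the conditional mean, the loss is quadratic, and $\sigma=1$.

**Example 3 (Softmax classification).** There are $m+1$ classes with logits $(x_k,0)$. The loss is the Kullback–Leibler (KL) divergence, and $\sigma=1$.

Assumption 5 also covers (1) with Gaussian noise and any Lipschitz $f$, which may be flat or nonmonotone.

## 3 ONLINE NEWTON LEARNING METHOD

Feedback can use many easy rounds to bias a prediction in a rarely visited direction. The method therefore limits the influence of rounds that are already easy to predict.

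**Preliminary estimate.** Fix $\alpha>1$, and set $Q_0=I_d$ and $\check\Theta_0=0$. With $\check x_k=\check\Theta_k^\top\phi_k$, define

$$q_k=\phi_k^\top Q_k\phi_k,\qquad a_k=\big(1+\log(1/q_k)\big)^{-\alpha},\qquad Q_{k+1}^{-1}=Q_k^{-1}+a_k\phi_k\phi_k^\top, \tag{5}$$

$$\check\Theta_{k+1}=\Pi_{k+1}\big\{\check\Theta_k+m_f^{-1}a_kQ_{k+1}\phi_k\,(y_{k+1}-f(\check x_k))^\top\big\}. \tag{6}$$

Here $a_k=0$ if $q_k=0$. The map $\Pi_{k+1}$ projects onto $\{\|\Theta\|_F\le L\}$ in the norm $\operatorname{tr}(\Theta^\top Q_{k+1}^{-1}\Theta)^{1/2}$. Logarithmic weights go back to Bercu (1995) and Guo (1996). Their weights depend on the accumulated information, whereas ours depend on the leverage $q_k$ of the current round.

**Linearization.** As in the two-step method of Zhang and Guo (2025), we linearize at the preliminary estimate. Let $W_k=W(\check x_k)$ and $\theta=\operatorname{vec}\Theta$. Define $X_k\in\mathbb R^{m\times p}$ and $z_{k+1}$ by

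$$X_k\theta=W_k^{1/2}\Theta^\top\phi_k,\qquad z_{k+1}=W_k^{1/2}\big[\check x_k+\nabla f(\check x_k)^{-1}(y_{k+1}-f(\check x_k))\big]. \tag{7}$$

Put $\mu_k^*=X_k\theta^*$ and $\xi_{k+1}=W_k^{1/2}\nabla f(\check x_k)^{-1}e_{k+1}$. Taylor's formula gives

$$z_{k+1}=\mu_k^*+b_k+\xi_{k+1},\qquad\|b_k\|\le C\|\check x_k-x_k\|^2, \tag{8}$$

where $b_k$ is $\mathcal F_k$-measurable. From the model constants, choose $B\ge2$ that bounds $\|X_k\|$, $\|\mu_k^*\|$, $\|b_k\|$ and the sub-Gaussian parameter of $\xi_{k+1}$.

**Levels.** Each level $\ell\ge1$ starts from $\theta_0^\ell=0$, $P_0^\ell=I_p$ and weight $w_0^\ell=1/(\ell(\ell+1))$. It is *active* at time $k$ if

$$k<e^\ell\quad\text{or}\quad\operatorname{tr}(X_kP_k^\ell X_k^\top)>e^{-\ell}. \tag{9}$$

An inactive level is left unchanged. An active level takes the Newton step

$$(P_{k+1}^\ell)^{-1}=(P_k^\ell)^{-1}+X_k^\top X_k,\qquad\theta_{k+1}^\ell=\theta_k^\ell+P_{k+1}^\ell X_k^\top(z_{k+1}-X_k\theta_k^\ell). \tag{10}$$

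**Combination.** Let $\mathcal B\subset\mathbb R^m$ be the closed ball of radius $B$ about the origin. If every level is active, set $\mathcal B_k=\mathcal B$. Otherwise, take the largest inactive level $\ell$. Let $\mathcal B_k$ be the ball of radius $\rho_\ell=(\ell+1)e^{-\ell/2}$ centred at the projection of $X_k\theta_k^\ell$ onto $\mathcal B$.

For each active level, let $\mu_k^\ell$ be the projection of $X_k\theta_k^\ell$ onto $\mathcal B_k$. We combine these proposals as the specialists of Freund et al. (1997). With $\eta=1/(40B^2)$,

$$\hat\mu_k=\frac{\sum_{\text{active}}w_k^\ell\mu_k^\ell}{\sum_{\text{active}}w_k^\ell},\qquad w_{k+1}^\ell=w_k^\ell\exp\Big\{\frac\eta2\big(\|z_{k+1}-\hat\mu_k\|^2-\|z_{k+1}-\mu_k^\ell\|^2\big)\Big\}. \tag{11}$$

**Algorithm 1** Leverage-Gated Online Newton Learning

For $k=0,1,2,\dots$:

1. Observe $\phi_k$. Compute $\check x_k$, $X_k$, the active levels, $\mathcal B_k$ and $\hat\mu_k$.
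2. Let $\hat x_k$ minimize $\|W_k^{1/2}x-\hat\mu_k\|$ over $\mathcal X$, and predict $f(\hat x_k)$.
3. Receive $y_{k+1}$ and update the active levels by (10)–(11).
4. Update the preliminary estimate by (5)–(6).

All levels $\ell>\log k$ have always been active. They share one state and their weights remain proportional, so they can be stored as one level. Apart from the projection in (6), a round takes $O(mp^2\log k)$ operations. The memory is $O(p^2\log k)$.

## 4 THEORETICAL GUARANTEES

We begin with the upper bounds and then show that standard predictors cannot satisfy them.

**Theorem 1 (Error on every set of rounds)** *(i) Under Assumptions 1–4, Algorithm 1 satisfies*

$$\limsup_{j\to\infty}\frac{R_j^\star}{\log j}\le\frac{\sigma^2p}{2},\qquad a.s. \tag{12}$$

*(ii) In Example 1, let the regressors cycle through the standard basis. For every predictor and Lebesgue-almost every $\Theta^*$, $\liminf_nR_n/\log n\ge\sigma^2p/2$ almost surely.*

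Part (ii) is a form of the lower bound of Rissanen (1986). It is included to show that (12) is sharp.

**Corollary 1 (Individual prediction errors)** *Under Assumptions 1–4, Algorithm 1 has $J_k\to0$ almost surely. As $\epsilon\downarrow0$,*

$$\#\{k\ge0:J_k>\epsilon\}\le\Big(\frac{\sigma^2p}{2}+o(1)\Big)\frac1\epsilon\log\frac1\epsilon,\qquad a.s.$$

**Theorem 2 (A single recursion)** *Under Assumptions 1, 3 and 4, suppose the noise is a martingale difference sequence with bounded conditional variance. Then the predictions $f(\check x_k)$ satisfy $R_j^\star=O(\log^\alpha j)$ almost surely.*

The next result removes the curvature conditions. The learner outputs a density $\hat g_k$, and $J_k=\mathrm{KL}(g_{k,\vartheta^*}\|\hat g_k)$.

**Theorem 3 (General models)** *Under Assumption 5, there is one forecaster such that, for every $\vartheta^*$ and all integers $j,\ell\ge1$,*

$$\mathbb ER_j^\star\le\log\mathcal N(2^{-\ell})+2\log(2\ell)+17j\,4^{-\ell}(2+\Delta^2+2\ell). \tag{13}$$

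*In particular, $J_k\to0$ almost surely.*

**Corollary 2 (Parametric models)** *Suppose the parameter set is a ball of radius $L$ in $\mathbb R^p$, and $\varrho$ is $K$ times the Euclidean distance. Then, with a universal constant $C$, for $j\ge1$ and $0<\epsilon\le1$,*

$$\mathbb ER_j^\star\le\frac p2\log j+Cp\log\big((2+KL)\log3j\big),\qquad\mathbb E\,\#\{k:J_k>\epsilon\}\le\frac{Cp}{\epsilon}\log\frac{2+KL}{\epsilon}.$$

For the negative results, take Example 1 with $d=2$ and $m=\sigma=1$. Put

$$V_n=\sum_{k<n}\phi_k\phi_k^\top,\qquad S_n=\sum_{k<n}\phi_ky_{k+1}.$$

Under any feedback law, the likelihood is proportional to $\exp(\theta^\top S_n-\theta^\top V_n\theta/2)$. Call a predictor *likelihood-based* if $\hat y_{n+1}=F_n(V_n,S_n,\phi_n)$ for Borel functions $F_n$. This includes least squares, ridge regression with any deterministic schedule, constrained maximum likelihood, and the posterior mean for any prior.

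**Theorem 4 (Likelihood-based predictors fail)** *For every likelihood-based predictor, there are a parameter with $\|\theta^*\|\le2$ and a feedback law with $\|\phi_n\|\le1$ such that, almost surely,*

$$|\hat y_{n+1}-\theta^{*\top}\phi_n|\ge1/2\quad\text{for infinitely many }n.$$

*Infinitely many of these errors occur at the same regressor $(0,1)^\top$.*

The algorithm of Anonymous (2027) is not likelihood-based, so it needs a separate argument.

**Theorem 5 (The ungated Newton method fails)** *In the same model, run Algorithm 1 of Anonymous (2027) with any $\beta_1>\beta_2>0$, $\gamma>0$, $L>0$ and initial estimate. For $\theta^*=0$, there is a feedback law with $\|\phi_k\|\le1$ under which $\limsup_kJ_k\ge L^2/32$ with positive probability.*

**Remark 1** Theorems 1 and 4 show that a predictor which must work under unknown feedback needs more than the sufficient statistics. Robins and Ritov (1997) found a related limitation of likelihood-based inference in an infinite-dimensional model. Here two parameters suffice. Our feedback laws build on the least-squares counterexample of Lai and Wei (1982) and the constructions of Khamaru et al. (2021) and Lattimore (2023). Theorem 5 does not contradict the cumulative bound of Anonymous (2027).

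**Remark 2** Consider the plant $y_{k+1}=f(\Theta^{*\top}\phi_k)+u_k+e_{k+1}$, where $\phi_k$ is a bounded function of past signals. Apply Algorithm 1 to $y_{k+1}-u_k$, and track a reference $y^\circ$ with $u_k=y^\circ_{k+1}-f(\hat x_k)$. Then $y_k-y_k^\circ-e_k\to0$ almost surely, without any probing signal.

## 5 CONCLUSION

Prediction without excitation is possible round by round. The optimal logarithmic bound holds simultaneously on all sets of rounds, although no likelihood-based predictor achieves even convergence.

Two limitations remain. The lower-order term in Theorem 1 is random and depends on curvature. The forecaster of Theorem 3 avoids this dependence, but it uses a fixed point and we give no efficient implementation. Obtaining Corollary 2 in polynomial time for all log-concave likelihoods is left open.

## A PROOFS OF THE MAIN RESULTS

Theorem 1 uses Theorem 2, so we prove the latter first. Lemmas 2–4 are in Appendix B.

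### Proof of Theorem 2

We first show that

$$\sum_ka_k^2q_k\le C. \tag{14}$$

For $t\ge1$, let $I=\{k<n:1+\log(1/q_k)\le t\}$ and $Y=\sum_Ia_kq_k$. Then $\sum_Ia_k\le e^tY$. Deleting the terms outside $I$ from $Q_k^{-1}$ can only increase the leverages, which remain at most one. The determinant lemma and the bound $x\le2\log(1+x)$ on $[0,1]$ give

$$Y\le2\log\det\Big(I_d+\sum_Ia_k\phi_k\phi_k^\top\Big)\le2d\log(1+e^tY).$$

Thus $Y\le Ct$, uniformly in $n$. The rounds with $2^i\le1+\log(1/q_k)<2^{i+1}$ therefore contribute at most $C2^{i(1-\alpha)}$ to (14). Summing over $i\ge0$ proves it.

Put $\tilde\Theta_k=\Theta^*-\check\Theta_k$ and $U_k=\operatorname{tr}(\tilde\Theta_k^\top Q_k^{-1}\tilde\Theta_k)$. Write $\varepsilon_k=x_k-\check x_k$ and $\delta_{k+1}=(y_{k+1}-f(\check x_k))/m_f$. Since the projection is nonexpansive,

$$U_{k+1}\le U_k+a_k\|\varepsilon_k\|^2-2a_k\varepsilon_k^\top\delta_{k+1}+a_k^2q_k\|\delta_{k+1}\|^2.$$

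Assumption 3 gives $\varepsilon_k^\top\mathbb E[\delta_{k+1}\mid\mathcal F_k]\ge\|\varepsilon_k\|^2$. Hence

$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-a_k\|\varepsilon_k\|^2+Ca_k^2q_k.$$

By (14) and Lemma 2, both $\sup_kU_k$ and $\sum_ka_k\|\varepsilon_k\|^2$ are finite almost surely.

If $q_k\ge1/j$, then $a_k\ge(1+\log j)^{-\alpha}$. Otherwise, $\|\varepsilon_k\|^2\le q_kU_k\le U_k/j$. For every $A$ with $|A|\le j$, it follows that

$$\sum_{k\in A}\|\varepsilon_k\|^2\le(1+\log j)^\alpha\sum_ka_k\|\varepsilon_k\|^2+\sup_kU_k. \tag{15}$$

Assumption 4 bounds the prediction error by $C\|\varepsilon_k\|^2$, which proves the theorem. ∎

By (15), $\varepsilon_k\to0$ and the $j$-th largest $\|\varepsilon_k\|^2$ is $O(j^{-1}\log^\alpha j)$. Thus $\sum_k\|\varepsilon_k\|^4<\infty$. Put $\sigma_k^2=\|\operatorname{Cov}(\xi_{k+1}\mid\mathcal F_k)\|$. By (8), (3) and continuity,

$$\sum_k\|b_k\|^2<\infty,\qquad\limsup_k\sigma_k^2\le\sigma^2,\qquad a.s. \tag{16}$$

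We next analyze the levels. Write $\sum^{(\ell)}$ for a sum over the rounds at which level $\ell$ is active. On these rounds, suppressing $\ell$, put

$$u_k=X_k(\theta^*-\theta_k^\ell),\qquad\Gamma_k=X_kP_{k+1}^\ell X_k^\top,\qquad v_{k+1}=b_k+\xi_{k+1}.$$

For all $k$, let $U_k^\ell=(\theta^*-\theta_k^\ell)^\top(P_k^\ell)^{-1}(\theta^*-\theta_k^\ell)$.

**Lemma 1** *Level $\ell$ is active at most $C\ell e^\ell$ times, and $\sum^{(\ell)}\|\Gamma_k\|_F^2\le pB^2$. Almost surely, as $\ell\to\infty$, each of*

$$\sup_kU_k^\ell\qquad\text{and}\qquad{\sum}^{(\ell)}u_k^\top(I-\Gamma_k)u_k$$

*is at most $\sigma^2p\ell+o(\ell)$.*

**Proof.** Every active round with $k\ge e^\ell$ multiplies $\det P^{-1}$ by at least $1+e^{-\ell}$. After $T$ active rounds,

$$(T-e^\ell-1)\log(1+e^{-\ell})\le\log\det P^{-1}\le p\log(1+B^2T).$$

Hence $T\le C\ell e^\ell$, and $\log\det P^{-1}\le p\ell+O(\log(2\ell))$ at all times.

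With $G_k=X_kP_kX_k^\top$, we have $\Gamma_k=G_k(I+G_k)^{-1}$. Therefore $0\preceq\Gamma_k\preceq I$ and

$${\sum}^{(\ell)}\operatorname{tr}\Gamma_k\le{\sum}^{(\ell)}\log\det(I+G_k)\le p\ell+O(\log(2\ell)). \tag{17}$$

Also $P_k-P_{k+1}=P_{k+1}X_k^\top(I+G_k)X_kP_{k+1}$. This gives $\|\Gamma_k\|_F^2\le B^2\operatorname{tr}(P_k-P_{k+1})$, and telescoping proves the second claim.

Expanding (10) yields

$$U_{k+1}^\ell=U_k^\ell-u_k^\top(I-\Gamma_k)u_k-2u_k^\top(I-\Gamma_k)v_{k+1}+v_{k+1}^\top\Gamma_kv_{k+1}. \tag{18}$$

Consider first $\sum^{(\ell)}\xi_{k+1}^\top\Gamma_k\xi_{k+1}$. Its martingale part has variance at most $C$, uniformly in $\ell$, by the second claim. Doob's inequality and the Borel–Cantelli lemma bound the supremum of this part by $\ell^{2/3}$ for all large $\ell$.

Its compensator is at most $\sum^{(\ell)}\sigma_k^2\operatorname{tr}\Gamma_k$. By (16), (17) and $\operatorname{tr}\Gamma_k\le m$, this is at most $\sigma^2p\ell+o(\ell)$. Minkowski's inequality and (16) extend the bound to $\sum^{(\ell)}v_{k+1}^\top\Gamma_kv_{k+1}$.

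Finally, apply Lemma 3 to the vectors $(I-\Gamma_k)u_k$, whose squared norms are at most $u_k^\top(I-\Gamma_k)u_k$. Summing (18) gives, uniformly in $n$,

$$U_n^\ell+(1-2\ell^{-1/2}){\sum_{k<n}}^{(\ell)}u_k^\top(I-\Gamma_k)u_k\le\sigma^2p\ell+o(\ell).\qquad∎$$

### Proof of Theorem 1 and Corollary 1

*Step 1: inactive rounds.* By Lemma 1, there is a finite random $\ell_0$ such that $\sup_kU_k^\ell\le\ell^2$ for all $\ell\ge\ell_0$. When such a level is inactive, (9) and the Cauchy–Schwarz inequality give $\|X_k\theta_k^\ell-\mu_k^*\|\le\rho_\ell$.

Apply this to the largest inactive level. Since $\mu_k^*\in\mathcal B$ and $\rho_\ell$ is decreasing,

$$\ell\ge\ell_0\text{ is inactive at time }k\quad\Longrightarrow\quad\mu_k^*\in\mathcal B_k\ \text{ and }\ \|\hat\mu_k-\mu_k^*\|\le2\rho_\ell. \tag{19}$$

Every level is active only finitely often. Hence $\hat\mu_k-\mu_k^*\to0$, and $\mu_k^*\notin\mathcal B_k$ for only finitely many $k$.

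*Step 2: the proposals of one level.* Define

$$E_\ell={\sum}^{(\ell)}\|\mu_k^\ell-\mu_k^*\|^2,\qquad\hat E_\ell={\sum}^{(\ell)}\|\hat\mu_k-\mu_k^*\|^2.$$

At most $O(1)+pB^2\ell^{2/3}$ active rounds have $\mu_k^*\notin\mathcal B_k$ or $\|\Gamma_k\|>\ell^{-1/3}$. Each contributes at most $9B^2$ to $E_\ell$. On the other active rounds,

$$\|\mu_k^\ell-\mu_k^*\|^2\le\|u_k\|^2\le(1-\ell^{-1/3})^{-1}u_k^\top(I-\Gamma_k)u_k.$$

Lemma 1 gives $E_\ell\le\sigma^2p\ell+o(\ell)$.

*Step 3: combining the levels.* Put $d_k^\ell=\mu_k^\ell-\hat\mu_k$ and

$$t_\ell=\eta\,(d_k^\ell)^\top(\mu_k^*+b_k-\hat\mu_k).$$

The two vectors in this product have norms at most $2B$ and $4B$. Thus $|t_\ell|\le1/5$ and $t_\ell^2\le\frac25\eta\|d_k^\ell\|^2$. The conditional mean of the multiplier in (11) is at most

$$\exp\Big(t_\ell-\frac\eta2(1-\eta B^2)\|d_k^\ell\|^2\Big)\le e^{t_\ell-t_\ell^2}\le1+t_\ell.$$

Since $\sum_{\text{active}}w_k^\ell t_\ell=0$, the total weight is a nonnegative supermartingale. It is therefore bounded almost surely. On the other hand,

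$$\log w_\infty^\ell=-\log(\ell(\ell+1))+\frac\eta2(\hat E_\ell-E_\ell)+\eta{\sum}^{(\ell)}(d_k^\ell)^\top v_{k+1}.$$

Use Lemma 3 and $\sum^{(\ell)}\|d_k^\ell\|^2\le2(\hat E_\ell+E_\ell)$ to obtain

$$\hat E_\ell-E_\ell\le4\ell^{-1/2}(\hat E_\ell+E_\ell)+o(\ell).$$

Consequently $\hat E_\ell\le\sigma^2p\ell+o(\ell)$.

*Step 4: arbitrary sets.* Take $\ell=\lceil\log j+2\log\log j\rceil$. By (19), every $A$ with $|A|\le j$ satisfies

$$\sum_{k\in A}\|\hat\mu_k-\mu_k^*\|^2\le\hat E_\ell+4j\rho_\ell^2\le(\sigma^2p+o(1))\log j.$$

The definition of $\hat x_k$ gives $\|W_k^{1/2}(\hat x_k-x_k)\|\le\|\hat\mu_k-\mu_k^*\|$. Both $\hat x_k-x_k$ and $\check x_k-x_k$ tend to zero. By Assumption 4, for each $\epsilon>0$,

$$J_k\le\tfrac12(1+\epsilon)\|\hat\mu_k-\mu_k^*\|^2$$

outside a finite set of rounds. This proves (12).

In particular $J_k\to0$. The number $M$ of errors above $\epsilon$ satisfies $\epsilon M\le R_M^\star$, which proves Corollary 1.

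*Step 5: optimality.* Let $\mathbb Q$ be the law under which $y_{k+1}$ is conditionally $N(\hat y_{k+1},\sigma^2I)$. Let $\Lambda_n$ be its likelihood ratio with respect to $\mathbb P_\Theta$ after $n$ rounds. The martingale strong law gives

$$-\log\Lambda_n=(1+o(1))R_n/\sigma^2+O(1),\qquad\mathbb P_\Theta\text{-a.s.}$$

Let $D_n(\Theta)$ be the event that the least-squares estimate is within $n^{-1/2}\log n$ of $\Theta$. It holds eventually under $\mathbb P_\Theta$. A change of measure and Fubini's theorem give

$$\int\mathbb P_\Theta\big(\Lambda_n\ge n^{\epsilon-p/2},\,D_n(\Theta)\big)\,d\Theta\le n^{p/2-\epsilon}\int\mathbb Q(D_n(\Theta))\,d\Theta\le Cn^{-\epsilon}\log^pn.$$

Apply the Borel–Cantelli lemma along $n=2^i$, use the monotonicity of $R_n$, and let $\epsilon\downarrow0$. ∎

### Proof of Theorem 3 and Corollary 2

We use specialists that take part only when they disagree with the final forecast. This circular requirement is resolved by a fixed point, as in defensive forecasting (Vovk et al., 2005).

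For each $\ell\ge1$, take a minimal $2^{-\ell}$-net. Each point of it is an expert $i$, with scale $\epsilon_i=2^{-\ell}$ and initial weight $1/(4\ell^2\mathcal N(2^{-\ell}))$. These weights sum to less than one. Give the remaining mass to an expert $0$ with an arbitrary parameter.

Let $h(g,g')=\|\sqrt g-\sqrt{g'}\|_2$. At time $k$, with current weights $w_i$, choose numbers $s_i\in[0,1]$ with $s_0=1$ such that

$$\hat g_k=\frac{\sum_iw_is_ig_{k,i}}{\sum_iw_is_i},\qquad s_i=\min\Big\{1,\Big(\frac{h(g_{k,i},\hat g_k)}{\epsilon_i}-2\Big)_+\Big\}\quad(i\ne0). \tag{20}$$

The weights are summable and $w_0>0$. Thus (20) defines a continuous self-map of $[0,1]^{\mathbb N}$ in the product topology. The Schauder–Tychonoff theorem gives a fixed point, and the measurable selection theorem gives a measurable choice. Update the weights by

$$w_i\leftarrow w_i\Big(1-s_i+s_i\frac{g_{k,i}(y_{k+1})}{\hat g_k(y_{k+1})}\Big).$$

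They remain positive and sum to one.

Fix $\ell$, put $\epsilon=2^{-\ell}$, and take an expert $i$ of this scale within distance $\epsilon$ of $\vartheta^*$. Write $g_k^*=g_{k,\vartheta^*}$, and let $s_{k,i}$ be the value of $s_i$ at time $k$. By (4) and Jensen's inequality,

$$h(g_k^*,g_{k,i})^2\le\mathrm{KL}(g_k^*\|g_{k,i})\le\epsilon^2.$$

If $s_{k,i}>0$, the triangle inequality gives $h(g_k^*,\hat g_k)>\epsilon$, so $J_k>\epsilon^2$. Therefore $s_{k,i}(J_k-\epsilon^2)\ge0$ on every round.

By concavity, the increment of $\log w_i$ is at least $s_{k,i}\log(g_{k,i}/\hat g_k)(y_{k+1})$. This variable is integrable, since convexity gives $\int g_k^{*2}/\hat g_k\le e^{\Delta^2}$. Its conditional mean is at least $s_{k,i}(J_k-\epsilon^2)$. As $w_i\le1$, monotone convergence yields

$$\mathbb E\sum_{k\ge0}s_{k,i}(J_k-\epsilon^2)\le\log\mathcal N(\epsilon)+2\log(2\ell). \tag{21}$$

If $s_{k,i}<1$, then $h(g_k^*,\hat g_k)<4\epsilon$. Lemma 4, with $T=\Delta^2+2\log(1/\epsilon)$, gives

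$$J_k\le17\epsilon^2(2+\Delta^2+2\ell). \tag{22}$$

Split any set $A$ according to whether $s_{k,i}=1$. Equations (21)–(22) then prove (13). Since $\limsup_kJ_k\le R_j^\star/j$, letting $j\to\infty$ and then $\ell\to\infty$ proves convergence.

For Corollary 2, use $\Delta=2KL$ and $\mathcal N(2^{-\ell})\le(1+\Delta2^\ell)^p$. Choose the least $\ell$ with $4^\ell\ge j(2+\Delta^2+2\ell)$. Then $2^\ell\le C(2+\Delta)\sqrt{j\log3j}$, and (13) gives the first bound.

For the second bound, choose the least $\ell$ for which the right side of (22) is at most the given threshold. Every error above the threshold has $s_{k,i}=1$ and contributes at least half the threshold to (21). ∎

### Proof of Theorem 4

Put $\psi=(0,1)^\top$, $v_u=(1,u)^\top$ and $\theta_u=(-u,1)^\top$. At the regressor $\psi$, the correct prediction is $1$ under $\theta_u$ and $0$ under the zero parameter. We show that feedback under the zero parameter can imitate the sufficient statistics of $\theta_u$.

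Any matrix $M\succeq0$ can be added to $V$ in $2\lceil\|M\|\rceil$ rounds by repeating scaled eigenvectors. This adds an $N(M\theta^*,M)$ vector to $S$. Zero regressors let time pass without changing either statistic.

*Step 1: target statistics.* For an integer $r\ge2$ and $|u|\le1$, put

$$V^{r,u}=r^{2r+2}v_uv_u^\top+\frac r4\psi\psi^\top,\qquad n_r=10r^{2r+2}.$$

Define the linear map $T=T^{r,u}$ by $Tv_u=(r^{-r-1},0)^\top$ and $T\psi=2r^{-1/2}\psi$. Then

$$TV^{r,u}T^\top=I,\qquad TV^{r,u}\theta_u=c_r:=\tfrac12\sqrt r\,\psi.$$

Moreover, $\|T\|\to0$ as $r\to\infty$, uniformly in $u$.

Call $(r,u)$ *high* if $F_{n_r}(V^{r,u},T^{-1}z,\psi)\ge1/2$ on at least half the area of the disc $\|z-c_r\|\le1$. Otherwise call it *low*.

Suppose that at some time $n$,

$$n\le n_r/2,\qquad TV_nT^\top\preceq\tfrac12I,\qquad\big\|T\big(S_n+(V^{r,u}-V_n)\theta^*\big)-c_r\big\|\le2. \tag{23}$$

We can then *complete* the design: add $V^{r,u}-V_n$, wait until time $n_r$, and apply $\psi$. The addition needs at most $n_r/2$ rounds.

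Conditionally on the past, $TS_{n_r}$ is Gaussian. Its mean is within distance $2$ of $c_r$, and its covariance lies between $I/2$ and $I$. Its density on the disc is therefore at least $e^{-9}/(2\pi)$. With conditional probability at least $c_0=e^{-9}/4$, the prediction is at least $1/2$ for a high pair, and below $1/2$ for a low pair.

*Step 2: some $u$ is low for infinitely many $r$.* Take $\theta^*=\theta_u$. The last norm in (23) equals $\|T(S_n-V_n\theta_u)\|$. From any current state, (23) therefore holds for all large $r$.

Choose such an $r$ with $(r,u)$ low, complete the design, and repeat. Each stage produces an error of at least $1/2$ with conditional probability at least $c_0$. The conditional Borel–Cantelli lemma gives infinitely many errors.

*Step 3: every $u\in[-1,1]$ is high for all large $r$.* By dominated convergence, the Lebesgue measure of the set of low $u$ tends to zero. Take $\theta^*=0$.

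From the current state, choose $r$ large and draw $u_1$ uniformly from $[-1/2,1/2]$. For $i=1,\dots,r$, add $r^{2i}v_{u_i}v_{u_i}^\top$ to $V$. The observed increment of $S$ is $r^iZ_iv_{u_i}$, where the $Z_i$ are independent standard normal variables, independent of $u_1$. After each addition, set

$$u_{i+1}=u_i-\tfrac14r^{-i}Z_i.$$

Let $u=u_{r+1}$. As $u-u_1$ is independent of $u_1$, the density of $u$ is at most one.

By Chebyshev's inequality, the event $D=\{|\|Z\|^2-r|\le3\sqrt r\}$ has probability at least $7/9$. On $D$, for $r\ge9$, all $u_i$ lie in $[-1,1]$ and the additions take at most $8r^{2r}$ rounds. Put

$$\zeta_i=r^i(u_i-u)=\frac14\sum_{l=i}^rr^{i-l}Z_l,\qquad t_i=T^{r,u}(r^iv_{u_i})=\big(r^{i-r-1},\,2r^{-1/2}\zeta_i\big)^\top.$$

Summing a geometric series gives $\|\zeta-Z/4\|\le\|Z\|/r$. Hence, uniformly on $D$,

$$\sum_i\|t_i\|^2=\frac14+o(1),\qquad\sum_iZ_it_i-c_r=\frac{\|Z\|^2-r}{2\sqrt r}\,\psi+o(1).$$

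This stage contributes $\sum_it_it_i^\top$ to $TVT^\top$ and $\sum_iZ_it_i$ to $TS$. The earlier data contribute $o(1)$ to both. Thus (23) holds on $D$ once $r$ is large.

Choose $r$ so large that, in addition, the low set has measure at most $1/4$. With probability at least $1/2$, the event $D$ occurs and $(r,u)$ is high. In that case complete the design, and otherwise end the stage. Each stage produces an error of at least $1/2$ with conditional probability at least $c_0/2$, so infinitely many errors occur almost surely.

Finally, Fubini's theorem allows the uniform draws to be fixed in advance. The feedback law can therefore be taken deterministic. ∎

### Proof of Theorem 5

We use the notation of Anonymous (2027). In this model their recursion is

$$\hat\theta_{k+1}=\Pi\big\{\hat\theta_k+\gamma a_kP_k\phi_k(e_{k+1}-\phi_k^\top\hat\theta_k)\big\},\qquad P_{k+1}=P_k-\beta_2a_kP_k\phi_k\phi_k^\top P_k,$$

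with $P_0=I$ and $a_k=(1+\beta_1\phi_k^\top P_k\phi_k)^{-1}$. Put $\zeta_k=(1+(\beta_1-\beta_2)\phi_k^\top P_k\phi_k)^{-1}$. Then

$$P_{k+1}^{-1}=P_k^{-1}+\beta_2\zeta_k\phi_k\phi_k^\top,\qquad a_kP_{k+1}^{-1}P_k\phi_k=\zeta_k\phi_k.$$

Both $a_k$ and $\zeta_k$ lie in $[(1+\beta_1)^{-1},1]$.

Fix a small $\delta>0$. Alternate the two basis vectors until a deterministic time $n_0\ge2$ with $\operatorname{tr}P_{n_0}\le\delta$. Suitable noise values move the estimate to $(0,L/2)^\top$ in two steps and keep it there. By continuity, the event $0.4L<\|\hat\theta_{n_0}\|<0.6L$ has positive probability. We condition on it.

Thereafter, choose a unit regressor orthogonal to $\hat\theta_k$, except at probe times. Probe $i\ge1$ uses $\phi_k=\hat\theta_k/\|\hat\theta_k\|$. It occurs at the first time after the preceding probe, or after $n_0$, at which $\|P_k\|\le2^{-i}\delta$.

Stop the argument when the point to be projected leaves the annulus $L/4<\|\theta\|<3L/4$. Before then, the projection is inactive. The displacement from $\hat\theta_{n_0}$ is a martingale plus a drift from the probes. The martingale has total variance at most

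$$\gamma^2\,\mathbb E\sum_{k\ge n_0}a_k^2\|P_k\phi_k\|^2\le\gamma^2\delta/\beta_2,$$

and the drift has norm at most $\gamma L\delta$. For small $\delta$, Doob's inequality shows that the annulus is never left with probability at least $1/2$.

On this event, suppose there are only finitely many probes. After the last one, $Y_k=P_k^{-1}\hat\theta_k$ and $U_k=\hat\theta_k^\top Y_k$ satisfy

$$Y_{k+1}=Y_k+\gamma\zeta_k\phi_ke_{k+1},\qquad U_{k+1}=U_k+\gamma^2a_k\zeta_k\,\phi_k^\top P_k\phi_k\,e_{k+1}^2.$$

The martingale law of the iterated logarithm gives $\|Y_k\|^2=O(k\log\log k)$. For some $c>0$ we have $\lambda_{\max}(P_k^{-1})\ge ck$. Also $\beta_2\sum_{i<k}\phi_i^\top P_i\phi_i\ge\log\det P_k^{-1}$. The martingale strong law therefore gives $U_k\ge c'\log k$ eventually, with $c'>0$.

Diagonalizing the $2\times2$ matrix $P_k^{-1}$, we obtain

$$c'\log k\le U_k\le L^2\lambda_{\min}(P_k^{-1})+\frac{\|Y_k\|^2}{\lambda_{\max}(P_k^{-1})}.$$

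The last term is $O(\log\log k)$, so $\|P_k\|\to0$. This triggers another probe, a contradiction. There are thus infinitely many probes, and each has $J_k=\frac12\|\hat\theta_k\|^2\ge L^2/32$. ∎

## B AUXILIARY RESULTS AND VERIFICATION OF EXAMPLES

**Lemma 2** (Robbins and Siegmund, 1971) *Let $U_k,c_k,d_k$ be nonnegative adapted sequences with $\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-c_k+d_k$. If $\sum_kd_k<\infty$ almost surely, then $U_k$ has a finite limit and $\sum_kc_k<\infty$ almost surely.*

**Lemma 3** *In the setting of (8) and (16), let $u_k^\ell$ be $\mathcal F_k$-measurable vectors. Almost surely, for all large $\ell$ and all $n$,*

$$\Big|\sum_{k<n}(u_k^\ell)^\top(b_k+\xi_{k+1})\Big|\le\ell^{-1/2}\sum_{k<n}\|u_k^\ell\|^2+\ell^{2/3}.$$

**Proof.** Write $Y_n=\sum_{k<n}\|u_k^\ell\|^2$. For $\lambda=\pm\ell^{-1/2}B^{-2}$, the process

$$\exp\Big(\lambda\sum_{k<n}(u_k^\ell)^\top\xi_{k+1}-\tfrac12\lambda^2B^2Y_n\Big)$$

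is a nonnegative supermartingale. The probability that it ever exceeds $\ell^2$ is at most $\ell^{-2}$. By the Borel–Cantelli lemma, for all large $\ell$ the noise sum has absolute value at most $\frac12\ell^{-1/2}Y_n+2B^2\ell^{1/2}\log\ell$. Young's inequality bounds the remaining sum by $\frac12\ell^{-1/2}Y_n+\frac12\ell^{1/2}\sum_k\|b_k\|^2$. ∎

The next inequality is of the type used by Wong and Shen (1995).

**Lemma 4** *For positive densities $g,g'$ and $T\ge0$,*

$$\mathrm{KL}(g\|g')\le(2+T)\Big(h(g,g')^2+e^{-T}\int g^2/g'\Big).$$

**Proof.** With $t=g/g'$, we have $\mathrm{KL}(g\|g')=\int g\,(\log t+t^{-1}-1)$. We claim that

$$\log t+t^{-1}-1\le(2+\log^+t)(1-t^{-1/2})^2.$$

Put $u=t^{-1/2}$. For $u\ge1$, the right side minus the left vanishes at $u=1$ and has derivative $2(u-1)^2/u\ge0$. For $u<1$, this difference equals $(1-u)(3-u)+2u(2-u)\log u$. It is nonnegative because $-\log u\le(1-u^2)/(2u)$.

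The region $t\le e^T$ thus contributes at most $(2+T)h(g,g')^2$. On its complement, use $2+\log t\le(2+T)e^{-T}t$. ∎

**Example 1.** We have $\nabla f=W=I$, so Assumptions 2–4 and (3) hold. For Gaussian densities, $\log\int g_x^2/g_{x'}=\|x-x'\|^2/\sigma^2$. Hence (4) holds with $K=1/\sigma$. For a Lipschitz mean function, the same calculation gives $K=\operatorname{Lip}(f)/\sigma$.

**Example 2.** The outputs are bounded, which gives Assumption 2. The Jacobian is smooth and diagonal. Its entries are the probabilities that the coordinates are not clipped, and these are bounded away from zero on $\mathcal X$.

Here $W=(\nabla f)^2$. The coordinates are independent and clipping does not increase variance, so (3) holds with $\sigma=1$. The data-processing inequality for Rényi divergence gives (4) with $K=1$.

**Example 3.** Let $\Psi(x)=\log(1+\sum_ie^{x_i})$. Then $f=\nabla\Psi$, the outputs are bounded, and $0\prec\nabla^2\Psi\preceq I$. The KL loss is the Bregman divergence of $\Psi$, so $W=\nabla^2\Psi$. This matrix is also the conditional covariance of the output, which gives (3) with $\sigma=1$. Finally,

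$$\log\sum_yg_x(y)^2/g_{x'}(y)=\Psi(2x-x')-2\Psi(x)+\Psi(x')\le\|x-x'\|^2,$$

so (4) holds with $K=1$.
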